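# Predicting noisy series with temporal expert advice: a critical history length and a 3/4 law for the decay rate

Claude

*Autonomous unpublished manuscript*

**Temporal expert advice (TEA) predicts a patient's next biomarker value from N earlier patients, using loss coefficients that grow by a factor λ at each step. It was designed for short series, but how short has not been determined. Here we answer this question for large N and absolute loss, when the patients are independent copies of a bounded signal observed in regular independent noise, such as Gaussian noise. For a stationary ergodic signal and a fixed learning rate, we find an explicit critical length $t_c=\sqrt{2\ln N/\ln\lambda}+O(1)$. With $t_c+\tau$ observations, the mean squared error tends to $2-\min(1,\lambda^{-\tau})$ times the optimal one. Without stationarity, and for histories longer than critical by a fixed factor, the best expert changes $(c+o(1))(\ln N)^{3/4}$ times as λ crosses a compact interval in $(1,\infty)$. The constant c is explicit and depends only on the interval. For such histories, tuning λ on the last observation fits it exactly with probability tending to one.**

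Morino et al. [1] introduced TEA to make predictions from a short biomarker series and a database of previous patients. They proved a regret bound and observed that larger databases give better predictions. For distribution prediction, they chose the decay rate λ to fit the last observation. Their algorithm has an unusual feature: with a fixed learning rate, each new observation sharpens the weights by another factor λ. We therefore ask how long a history a database of given size can support, and what tuning λ does beyond that length. A regret bound does not decide this, because it compares TEA with the best expert rather than with the best possible prediction.

The closest statistical work is that of Hong and Linton [2] on kernel regression with an infinite past. They assume a continuous regression function and many effective neighbours, and they set aside exponential kernels, which are the kernels of TEA. At the other extreme, Cover [3] showed that the nearest-neighbour rule doubles the optimal squared error under continuity assumptions. Without continuity, neighbour methods can fail in infinite dimension [4,5], although geometric decay is known to help for Gaussian measures [6].

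Condensation of exponential weights is familiar from the random energy model [7,8]. Biroli and Mézard [9] applied it to kernel density estimation in dimension proportional to ln N. Small values of weighted sums of independent, identically distributed variables were analysed in Refs. 10 and 11. We borrow these viewpoints, together with the pair-counting argument of Rényi and Sulanke [12].

In this paper, we obtain the whole transition from the optimal error to twice that error, and locate it to within o(1) time steps. We assume neither mixing nor continuity of the optimal predictor. We then count the changes of the best expert as λ varies. To our knowledge, neither question has been treated before.

## Results

**The setting: TEA on a database of noisy series.** We place the last observation at time 0. The target $(y_j)_{j\le1}$ and the experts $(y^i_j)_{j\le1}$, $i=1,\dots,N$, are independent copies of

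$$y_j=s_j+\xi_j. \tag{1}$$

The signal s is any random sequence with $|s_j|\le B$. The $\xi_j$ are independent of each other and of s. They have a common bounded density φ, some finite exponential moment, and a constant A such that

$$\varphi(z+u)\le\varphi(z)e^{A(1+|z|)|u|}\quad\text{for all }z,u. \tag{2}$$

Gaussian, Laplace and logistic noise qualify. Exchanging the two points in Eq. (2) gives $\varphi(z+u)\ge\varphi(z)e^{-A(1+|z|+|u|)|u|}$. In particular, φ is positive. These assumptions hold throughout.

Write $x_k=y_{-k}$ and $x_k^i=y^i_{-k}$ for the values at lag $k\ge0$, and put $\alpha=\ln\lambda>0$. With t observations, absolute loss and learning rate η, the prediction p of TEA is given by

$$D_i=\sum_{k=0}^{t-1}e^{-\alpha k}|x^i_k-x_k|,\qquad \beta=\eta\lambda^{t-1},\qquad w_i=\frac{e^{-\beta D_i}}{\sum_je^{-\beta D_j}},\qquad p=\sum_iw_iy_1^i. \tag{3}$$

We call the expert with the smallest $D_i$ the *leader*. We call the sequence x *tame* if $|x_k|=O(\ln(k+2))$. By the Borel–Cantelli lemma, the target is almost surely tame.

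**Prediction error of TEA.** Let $R^*=E\operatorname{Var}(y_1\mid x)$. This is the smallest mean squared error attainable when both the law of the series and its infinite past are known.

**Theorem 1.** *Let the signal be stationary and ergodic, and let h be the differential entropy rate of y. Fix λ > 1, and let $N,t,\beta\to\infty$ with $\eta\le(\ln N)^{O(1)}$. Define*

$$t_c=\sqrt{\frac{2\ln N}{\ln\lambda}}+\frac12+\frac{\ln(2e/\eta)-h}{\ln\lambda}. \tag{4}$$

*If $t-t_c\to\tau\in[-\infty,\infty]$, then*

$$E(p-y_1)^2\longrightarrow R^*\left(2-\min\{1,\lambda^{-\tau}\}\right). \tag{5}$$

*For $0<\tau<\infty$, the ranked weights converge in law to the Poisson–Dirichlet distribution $\mathrm{PD}(\lambda^{-\tau},0)$.*

The proof uses three lemmas, none of which needs stationarity. The two published results that we use are stated in Methods.

**Experts with a small loss.** Fix a tame x, and consider one expert with history $x'$ and signal s. Set

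$$l_k=e^{-\alpha k}|x_k'-x_k|,\qquad D=\sum_{k<t}l_k,\qquad M=\frac1D\sum_{k<t}k\,l_k,\qquad Q=\frac1D\sum_{k<t}k^2l_k.$$

Thus M is the mean lag of the loss, and $\partial_\alpha D=-MD$. Let F and f be the distribution function and density of D, and let $Z(b)=Ee^{-bD}$. A subscript s denotes conditioning on the expert's signal. Let $q_m$ be the joint density of the m latest values.

For small r > 0, let n be the large solution of $r=ne^{-\alpha n}$. Put

$$b=e^{\alpha n}=n/r,\qquad m=\min\{t,\lfloor n-\ln^2n\rfloor\},\qquad \omega_k=e^{\alpha(k-n)}.$$

Then $bl_k=|x_k'-x_k|/\omega_k$. When $\omega(1+|z|)$ is small, Eq. (2) gives

$$\int\frac{e^{-|u|/\omega}}{2\omega}\varphi(z+u)\,du=\varphi(z)\,e^{O(\omega(1+|z|))}. \tag{6}$$

The upper bound follows by integration, and the lower bound by Jensen's inequality.

**Lemma 1.** *As $r\to0$ and $t\to\infty$, the following hold uniformly in s and in α from a compact subset of $(0,\infty)$.*

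*(a) $f_s(r)\sim(m/r)F_s(r)$ and $F_s(r)\sim(n^m/m!)Z_s(b)$.*

*(b) Given s and D = r, the variable $(M-m/2)/\sqrt{m/12}$ has bounded second moment and is asymptotically standard normal. With probability tending to one, $Q\le2m^2$ and $l_0\ge r/m^2$.*

*(c) If $t\ge n-\ln^2n$, then*

$$\ln F(r)=\ln q_m(x)-\tfrac{\alpha}{2}n(n+1)+n\ln(2e)+O(\ln^4n)\sim-\tfrac\alpha2n^2. \tag{7}$$

By uniformity, (a) and (b) remain true after averaging over s.

*Proof.* Write D = H + T, where H collects the lags $k<m$. These two parts are independent given s. If $H\le r$, then

$$\sum_{k<m}|x_k'-x_k|\le re^{\alpha m}\le ne^{-\alpha\ln^2n}.$$

By Eq. (2) and tameness, the density of $(l_k)_{k<m}$ on $\{H\le r\}$ is therefore uniformly $(1+o(1))V_s$, where

$$V_s=\prod_{k<m}2e^{\alpha k}\varphi(x_k-s_{-k}).$$

Integration over a simplex, together with Eq. (6), yields

$$F_s(r)\sim\frac{V_sr^m}{m!}E_s\Big(1-\frac{bT}n\Big)_+^m,\qquad f_s(r)\sim\frac{V_sr^{m-1}}{(m-1)!}E_s\Big(1-\frac{bT}n\Big)_+^{m-1},\qquad Z_s(b)\sim\frac{V_s}{b^m}E_se^{-bT}. \tag{8}$$

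If m = t, then T = 0 and the three expectations equal one. Otherwise $m=\lfloor n-\ln^2n\rfloor$, and we claim that

$$P_s(bT\le C\ln^2n)\ge e^{-C\ln^4n}. \tag{9}$$

Indeed, at most $\ln^2n+2$ lags lie between m and n. For each of them, the event $|x_k'-x_k|\le\omega_k$ has probability at least $e^{-C\ln^2n}$, by Eq. (2). The lags beyond n contribute a mean of $O(\ln n)$ to bT. Independence and Markov's inequality give Eq. (9).

The functions $(1-u/n)_+^m$, $(1-u/n)_+^{m-1}$ and $e^{-u}$ are all at most $e^{-u/2}$. Their ratios tend to one uniformly on $0\le u\le\ln^5n$. By Eq. (9), their expectations at u = bT are at least $e^{-C\ln^4n}$, so the range $u>\ln^5n$ is negligible. Hence the three expectations in Eq. (8) are asymptotically equal, which proves (a).

For (c), average the first formula of Eq. (8) over s and use

$$\sum_{k<m}(n-k)=\tfrac12n(n+1)+O(\ln^4n),\qquad \ln(n^m/m!)=n+O(\ln^2n).$$

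The last relation in Eq. (7) holds because $|\ln q_m(x)|=O(n\ln^2n)$ for tame x.

For (b), the conditional law of the losses has density 1 + o(1) with respect to the following law. The losses at lags $k\ge m$ are drawn from $P_s$ reweighted by $(1-T/r)_+^{m-1}$. The others are $(r-T)\Delta_k$, where Δ is independent and uniform on the unit simplex. Under this law,

$$\Big|M-\sum_{k<m}k\Delta_k\Big|\le3bT+Y,\qquad Q\le m^2+4n\,bT+Y,\qquad Y=\frac1r\sum_{2n\le k<t}k^2l_k.$$

If m = t, then T = Y = 0. Otherwise the reweighting density is at most $e^{C\ln^4n-bT/2}$. It follows that $\|bT\|_2=O(\ln^5n)$ and $\|Y\|_2\le e^{C\ln^4n-\alpha n}$, so both terms are negligible.

Finally, Δ is a normalized vector of m independent exponential variables. The sum $\sum k\Delta_k$ has mean (m−1)/2 and variance (m−1)/12, and it is asymptotically normal by Lyapunov's theorem. Also $P(\Delta_0<2/m^2)\le2/m$, which gives the bound on $l_0$. (Proof end)

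**Advice given by these experts.** For a bounded function g of the signal, define

$$\langle g\rangle_b=E[g(s)Z_s(b)]/Z(b).$$

By Lemma 1(a), $E[g(s)\mid D=r]=\langle g\rangle_b+o(1)$. We now let the target be random, and compare this quantity with $g_\infty(x)$, the conditional mean of g for a patient whose whole history is x.

**Lemma 2.** *Fix α and K. If the deterministic numbers ν and t tend to infinity, then*

$$\sup_{|n-\nu|\le K}\big|\langle g\rangle_{e^{\alpha n}}-g_\infty(x)\big|\to0\quad\text{in probability}.$$

*Proof.* Take a large integer J, and set $j=\min\{t,\lfloor\nu\rfloor-J\}$ and $u_k=1+B+|x_k|$. By Markov's inequality, outside an event of probability O(1/J),

$$\sum_{k<j}e^{\alpha(k-\nu)}u_k\le e^{-\alpha J/2},\qquad\sum_{k\ge j}e^{-\alpha(k-j)}u_k\le J.$$

Assume these bounds. Put $W=\exp(-b\sum_{j\le k<t}l_k)\le1$. Either j = t and W = 1, or $be^{-\alpha j}\le e^{\alpha(J+K+1)}$. In both cases Jensen's inequality gives $E_sW\ge c_J>0$ for all s and all n under consideration.

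Let $E'$ denote expectation over an expert conditioned to have $x'_k=x_k$ for $k<j$. Applying Eq. (6) at these lags gives

$$\langle g\rangle_b=\frac{E'[gW]}{E'W}+O(e^{-\alpha J/2}).$$

Because W is a function of $x'$, we may replace g by $g_\infty(x')$ in the numerator. Let $g_j$ be the conditional mean of g given the j latest values. Then

$$\left|\frac{E'[gW]}{E'W}-g_j(x)\right|\le c_J^{-1}E'|g_\infty-g_j|.$$

The right side does not depend on n. Its mean over x is $c_J^{-1}E|g_\infty-g_j|$, which tends to zero by martingale convergence. For the same reason, $g_j(x)\to g_\infty(x)$. Letting $J\to\infty$ completes the argument. (Proof end)

**Condensation of the weights.** Fix α and a tame x again. Define $r_N$ by $F(r_N)=1/N$, and let $n_N$ and $b_N$ correspond to $r_N$.

For each $r_0>0$, positivity of φ at small lags and Markov's inequality at large lags show that $F(r_0)$ is bounded away from zero. This bound is uniform in t and locally uniform in α. In particular, $r_N\to0$. Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit-rate Poisson process.

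**Lemma 3.** *Let $N\to\infty$ with $\liminf t/n_N\ge1$.*

*(a) The numbers $U_i=b_N(D_i-r_N)$, in increasing order, converge in law to $\ln\Gamma_1,\ln\Gamma_2,\dots$*

*(b) If $\beta/b_N\to\theta\in(0,\infty]$, then $E\sum w_i^2\to(1-1/\theta)_+$. For $1<\theta<\infty$, the ranked weights converge in law to $\mathrm{PD}(1/\theta,0)$.*

*(c) Under the assumption of (b), there is $K=K(\theta)$ such that the total weight of the experts with $D_i\notin[r_N/2,Kr_N]$ tends to zero in probability.*

*Proof.* Lemma 1(a) states that $(\ln F)'(r)\sim m/r$. For $r=r_N+u/b_N$ with u bounded, we have $m\sim n_N$ and $r\sim r_N$. Hence $NF(r_N+u/b_N)\to e^u$, and the Poisson limit theorem gives (a).

For $r\ge r_N$ we have $m\le n_N$. Integrating $(\ln F)'$ up to a small fixed $r_0$, and using the lower bound on $F(r_0)$ beyond it, gives for each ε > 0

$$NF(r)\le C_\varepsilon(r/r_N)^{(1+\varepsilon)n_N}\le C_\varepsilon e^{(1+\varepsilon)b_N(r-r_N)}\qquad(r\ge r_N). \tag{10}$$

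Let $1<\theta<\infty$, and choose $1+\varepsilon<\theta$. By Eq. (10), the mean of $\sum_{U_i>L}e^{-\beta U_i/b_N}$ tends to zero as $L\to\infty$, uniformly in large N. The ranked weights therefore converge in law in $\ell^1$ to $\Gamma_j^{-\theta}/\sum_i\Gamma_i^{-\theta}$. This proves (b) for these θ (see Methods).

The function $\psi(\beta)=\ln\sum e^{-\beta D_i}$ is convex, so $\sum w_i^2=e^{\psi(2\beta)-2\psi(\beta)}$ is nondecreasing in β. Comparison with $\theta\downarrow1$ and $\theta\uparrow\infty$ gives the remaining cases of (b).

For (c), part (a) shows that the smallest loss lies in $[r_N/2,2r_N]$ with probability tending to one. Fix $0<\theta_0<\theta$, so that eventually $\beta r_N\ge\theta_0n_N$. Divide the larger losses into the intervals $(jr_N,(j+1)r_N]$. By Eq. (10), the expected weight beyond $Kr_N$ on this event is at most

$$C\sum_{j\ge K}\left[(j+1)^2e^{-\theta_0(j-2)}\right]^{n_N}.$$

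This tends to zero when K is a large enough integer. (Proof end)

**Proof of the error formula.** We now prove Theorem 1. Almost surely, x is tame and $\ln q_m(x)=-hm+o(m)$ (see Methods). Define

$$\nu=\sqrt{\frac{2\ln N}\alpha}-\frac12+\frac{\ln(2e)-h}{\alpha},$$

so that $\beta=\lambda^{\nu+t-t_c}$. For $n=\nu+O(1)$ and $t\ge n-\ln^2n$, Eq. (7) becomes

$$\ln(NF(r))=\alpha\nu(\nu-n)+o(\nu). \tag{11}$$

First suppose that $\tau>-\infty$. The bound on η gives $t\ge\nu-O(\ln\nu)$, so Eq. (11) applies. It shows that $n_N=\nu+o(1)$, and hence that $\beta/b_N\to\lambda^\tau$. Lemma 3(b) gives the assertion about the ranked weights.

Given x and $D_1,\dots,D_N$, the variables $y_1,y_1^1,\dots,y_1^N$ are independent, with uniformly bounded means and variances. Apply Lemma 2 with $g=s_1$ and $g=s_1^2$. Uniformly over the experts with $D_i\in[r_N/2,Kr_N]$, the conditional mean and variance of $y^i_1$ approach those of $y_1$ in probability. The other experts have negligible weight by Lemma 3(c). Therefore

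$$E[(p-y_1)^2\mid x,D_1,\dots,D_N]=\operatorname{Var}(y_1\mid x)\Big(1+\sum_iw_i^2\Big)+o_P(1).$$

All terms are bounded, and Lemma 3(b) holds for almost every x. Taking expectations gives Eq. (5).

Now suppose that $\tau=-\infty$. The quantity Z(β) decreases in both t and β. For any fixed K, it is thus eventually at least its value for history length $\max\{t,\lceil\nu\rceil\}$ and argument $\lambda^{\nu-K}$. Lemma 1(a) and Eq. (11) give

$$\ln(NZ(\beta))\ge(\alpha K-1)\nu+o(\nu),$$

so $NZ(\beta)\to\infty$. Given x, the variables

$$\frac{\sum_ie^{-\beta D_i}}{NZ(\beta)}\qquad\text{and}\qquad\frac{\sum_ie^{-\beta D_i}s_1^i}{NZ(\beta)}$$

have means 1 and $\langle s_1\rangle_\beta$, and variances $O(1/(NZ(\beta)))$. Lemma 2, applied with $\ln\beta/\alpha$ in place of ν, now shows that $\sum w_is_1^i\to E[s_1\mid x]$ in probability. Also $\sum w_i^2\le1/\sum e^{-\beta D_i}\to0$ in probability. By bounded convergence,

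$$E(p-y_1)^2=R^*+E\Big(\sum_iw_is_1^i-E[s_1\mid x]\Big)^2+\operatorname{Var}(\xi_1)\,E\sum_iw_i^2\longrightarrow R^*.$$

(Proof end)

**Comparison with the Chernov–Zhdanov method.** The discounted weights of Chernov and Zhdanov [13], as used in Ref. 1, have the form of Eq. (3) with β of order $\sqrt{\ln N}$. So does TEA when η is the horizon-dependent minimizer of its regret bound. Both cases have $\tau=-\infty$, and their errors tend to $R^*$.

The point-prediction experiments of Ref. 1 instead take η of order $\sqrt{\ln N}$, independent of t. With this choice, under the assumptions of Theorem 1, TEA has asymptotically twice the error of the Chernov–Zhdanov method once $t-t_c\to\infty$.

**Dependence of the leader on the decay rate.** Well beyond the critical length, TEA copies the leader. Tuning λ then amounts to choosing among the leaders for different λ. Let S be the number of times the leader changes as λ increases from $\lambda_1$ to $\lambda_2$, and write $\bar n(\alpha)=\sqrt{2\ln N/\alpha}$.

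**Theorem 2.** *Fix $1<\lambda_1<\lambda_2$ and any tame target x. The signal need not be stationary. As $N,t\to\infty$ in any manner,*

$$ES\sim\frac1{\sqrt{12\pi}}\int_{\ln\lambda_1}^{\ln\lambda_2}\min\{t,\bar n(\alpha)\}^{3/2}\,d\alpha. \tag{12}$$

*If also $\liminf t/\bar n(\ln\lambda_1)>1$, then*

$$\frac{S}{(2\ln N)^{3/4}}\longrightarrow\frac2{\sqrt{3\pi}}\left[(\ln\lambda_2)^{1/4}-(\ln\lambda_1)^{1/4}\right]\quad\text{in }L^1. \tag{13}$$

For Eq. (13), we need to know that different decay rates favour different experts. Given K > 0, let $\mathcal A_\alpha$ be the event that an expert has $F(D)\le K/N$ at the parameter α. Its probability is K/N.

**Lemma 4.** *If $\alpha<\alpha'$ and $\liminf t/\bar n(\alpha)>1$, then $n_N\sim\bar n(\alpha)$ at the parameter α, and $NP(\mathcal A_\alpha\cap\mathcal A_{\alpha'})\to0$. In particular, the leaders at α and α′ differ with probability tending to one.*

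*Proof.* By Eq. (7), for every fixed c > 0, the c/N quantile r of D has $n\sim\bar n(\alpha)$. Hence $\ln r\sim-\sqrt{2\alpha\ln N}$. Given $\mathcal A_\alpha$, Lemma 1(b) then shows that $\ln l_0\sim-\sqrt{2\alpha\ln N}$ in probability.

The loss $l_0$ does not depend on α. On $\mathcal A_{\alpha'}$ it satisfies $\ln l_0\le-(1+o(1))\sqrt{2\alpha'\ln N}$. Thus $P(\mathcal A_{\alpha'}\mid\mathcal A_\alpha)\to0$.

Finally, each leader belongs to its own event with probability at least $1-e^{-K}$, and K is arbitrary. (Proof end)

**Proof of the formula for the mean.** We prove Eq. (12). Condition on the signals and on all losses of experts 1 and 2 except $X=|x_0^1-x_0|$. Then $D_1-D_2=X-v(\alpha)$, where v is an exponential polynomial, and X has a conditional density $f_X$.

Almost surely X is not a critical value of v, so the crossings of $D_1$ and $D_2$ are simple and finite in number. Almost surely no third expert ties at one of them. A crossing at height r is a change of leader with probability $(1-F(r))^{N-2}$.

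For nonnegative Φ, a change of variables gives

$$E_X\sum_{\alpha:\,v(\alpha)=X}\Phi(\alpha)=\int\Phi(\alpha)\,|v'(\alpha)|\,f_X(v(\alpha))\,d\alpha.$$

Take $\Phi=(1-F(D_2))^{N-2}$, remove the conditioning, and sum over pairs. Since $\partial_\alpha D=-MD$, we obtain

$$ES=\int d\alpha\int_0^\infty\binom N2(1-F(r))^{N-2}f(r)^2\,r\,E_r|M-M'|\,dr, \tag{14}$$

where M and M′ belong to independent experts conditioned on D = r.

We have $f\le2\|\varphi\|_\infty$ and $\int f(r)\,r\,E_rM\,dr=E\sum kl_k\le C$. Hence, for any fixed $r_0$, the range $r>r_0$ contributes $O(N^2e^{-cN})$ to Eq. (14).

The inner integral equals $\frac12E\gamma(D_{(2)})$, where $D_{(2)}$ is the second smallest loss and

$$\gamma(r)=\frac{rf(r)}{F(r)}E_r|M-M'|\sim m\sqrt{\frac m{12}}\,\frac2{\sqrt\pi}=\frac{m^{3/2}}{\sqrt{3\pi}}.$$

Here we used Lemma 1(a,b) as $r\to0$ and $t\to\infty$. In the same limit,

$$m\sim\min\Big\{t,\sqrt{2\ln(1/F(r))/\alpha}\Big\}.$$

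For $n\le t$ this follows from Eq. (7). For $n>t$, apply Eq. (7) at $te^{-\alpha t}$ and use the monotonicity of F.

Finally, $F(D_{(2)})$ has the Beta(2, N−1) law, so $\ln(1/F(D_{(2)}))/\ln N\to1$ in $L^1$. All estimates are uniform in α, and Eq. (12) follows. (Proof end)

**Proof of the law of large numbers.** We prove Eq. (13). Fix δ > 0 and set $\kappa(\alpha)=\delta\sqrt{12}\,\bar n(\alpha)^{-3/2}$. Let χ(α) indicate that the two best experts at α have exchanged their order at α + κ(α).

Jensen's inequality and $e^{-u}\le1-u+u^2/2$ show that every expert satisfies

$$-\kappa M\le\ln\frac{D(\alpha+\kappa)}{D(\alpha)}\le-\kappa M+\frac{\kappa^2Q}2.$$

Therefore χ(α) = 1 whenever

$$\ln\frac{D_{(2)}}{D_{(1)}}+\frac{\kappa^2Q_{(2)}}2<\kappa\,(M_{(2)}-M_{(1)}),$$

where the subscripts refer to the ranking at α. Multiply this inequality by $\bar n(\alpha)$. By Lemma 3(a), the first term converges in law to $\mathcal E=\ln(\Gamma_2/\Gamma_1)$, which is standard exponential. Lemma 1(b) applies to the other terms, conditionally on the losses. With G and G′ standard normal and $G,G',\mathcal E$ independent,

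$$\liminf E\chi(\alpha)\ge P\big(\mathcal E+12\delta^2<\delta(G-G')\big)=\frac{\delta}{\sqrt\pi}-O(\delta^2). \tag{15}$$

Next fix $\alpha\ne\alpha'$. The experts in $\mathcal A_\alpha$ determine χ(α) unless there are fewer than two of them, and this exception has limiting probability $(1+K)e^{-K}$. The experts in $\mathcal A_\alpha\cup\mathcal A_{\alpha'}$ form a Poisson process up to a total variation error $O(K^2/N)$. By Lemma 4, the intersection contains no expert with probability tending to one. Since a Poisson process is independent on disjoint sets, letting $K\to\infty$ gives $\operatorname{Cov}(\chi(\alpha),\chi(\alpha'))\to0$. By bounded convergence, the variance of $\int\chi(\alpha)\alpha^{-3/4}d\alpha$ tends to zero.

If χ(α) = 1, the leader changes in $(\alpha,\alpha+\kappa(\alpha)]$. The set of α that detect any one change has measure at most 1 + o(1) under $d\alpha/\kappa(\alpha)$. Hence

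$$S\ge(1-o(1))\int_{\ln\lambda_1}^{\ln\lambda_2}\frac{\chi(\alpha)}{\kappa(\alpha)}\,d\alpha-O(1).$$

Equations (12) and (15) and the variance estimate now give $S/ES\ge1-O(\delta)$ with probability tending to one. As δ is arbitrary, $E(1-S/ES)_+\to0$. The ratio S/ES has mean one, so it tends to one in $L^1$. Evaluating the integral in Eq. (12) gives Eq. (13). (Proof end)

**Tuning the decay rate for distribution prediction.** The general rule in the Methods of Ref. 1 selects λ to minimize the error at the last learning point. It then uses the remaining error as the standard deviation σ of a Gaussian placed around each expert. The experiments there search the range 1 < λ < 2. In our notation the last learning point is $y_1$, and $\sigma=\inf_{1<\lambda<2}|p(\lambda)-y_1|$.

**Theorem 3.** *Let $N\to\infty$ with $\liminf t/\sqrt{2\log_2N}>1$. Let η, which may depend on N and continuously on λ, be bounded below by a positive constant. The signal need not be stationary. For every tame x and every real z,*

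$$P\big(p(\lambda)=z\text{ for some }\lambda\in(1,2)\big)\to1.$$

*In particular, σ = 0 with probability tending to one.*

*Proof.* Fix J distinct values of λ in (1, 2), so close to 2 that $\liminf t/\bar n(\ln\lambda)>1$ for each. By Lemma 4, their leaders are distinct with probability tending to one, and $\beta/b_N=\eta\lambda^{t-1-n_N}\to\infty$. By Lemma 3(b), each of the J predictions equals the next value of its leader up to $o_P(1)$.

The noise at time 1 is independent of the choice of leaders. Because φ is positive, there is c > 0 such that each leader's noise exceeds z + B + 1 with probability at least c, and falls below z − B − 1 with probability at least c. Predictions on both sides of z therefore occur with probability at least $1-2(1-c)^J-o(1)$.

The prediction is continuous in λ, so it then takes the value z. Since J is arbitrary, the first claim follows. For the second, condition on the target and take $z=y_1$. (Proof end)

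## Discussion

In the stationary noisy model, a short series is one with $t\le t_c$. This length grows only like $\sqrt{\ln N}$, so doubling its leading term requires raising the database size to the fourth power. The dynamics enter the limiting error curve through just two numbers: $R^*$ sets its height and h shifts its position. By Theorem 1, the doubling of the error is avoided by capping β at $\lambda^\nu$.

Theorems 2 and 3 show that the single parameter λ is more flexible than it appears. An expert must match about $\bar n$ past values to lead, and the leader changes on the scale $\bar n^{-3/2}$ in ln λ. This is the origin of the exponent 3/4. Under the conditions of Theorem 3, any value of the last observation can be fitted exactly with high probability, so the fitted error does not measure predictive accuracy.

These results are asymptotic, and we have not given error bounds for a database of fixed size. They concern experts that are independent recorded series. They do not cover overlapping windows from one series or the noise-free chaotic examples of Ref. 1. Nor do they cover its prostate cancer analysis, which uses fitted models as experts and a modified estimate of σ.

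## Methods

**Entropy rate.** For a stationary series, $h=\lim_m-m^{-1}E\ln q_m$. In model (1) it is finite, because it lies between the differential entropies of $\xi_0$ and $y_0$. Barron's theorem [14] states that, for a stationary ergodic series with finite differential entropies and finite entropy rate, $-m^{-1}\ln q_m\to h$ almost surely. We apply it to the reversed series x. This series is ergodic because the signal is ergodic and the noise is an independent sequence of independent, identically distributed variables.

**Poisson–Dirichlet distribution.** For θ > 1, the sequence $\Gamma_j^{-\theta}/\sum_i\Gamma_i^{-\theta}$ has the law $\mathrm{PD}(1/\theta,0)$. A size-biased pick from it has the Beta(1 − 1/θ, 1/θ) law [15]. The expected sum of its squares is therefore 1 − 1/θ.

---

1. Morino, K. *et al.* Predicting disease progression from short biomarker series using expert advice algorithm. *Sci. Rep.* **5**, 8953 (2015).
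2. Hong, S. Y. & Linton, O. Asymptotic properties of a Nadaraya-Watson type estimator for regression functions of infinite order. arXiv:1604.06380 (2016).
3. Cover, T. M. Estimation by the nearest neighbor rule. *IEEE Trans. Inf. Theory* **14**, 50–55 (1968).
4. Preiss, D. Gaussian measures and the density theorem. *Comment. Math. Univ. Carolin.* **22**, 181–193 (1981).
5. Cérou, F. & Guyader, A. Nearest neighbor classification in infinite dimension. *ESAIM Probab. Stat.* **10**, 340–355 (2006).
6. Preiss, D. & Tišer, J. Differentiation of measures on Hilbert spaces. *Lecture Notes in Mathematics* **945**, 194–207 (1982).
7. Derrida, B. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* **24**, 2613–2626 (1981).
8. Ben Arous, G., Bogachev, L. V. & Molchanov, S. A. Limit theorems for sums of random exponentials. *Probab. Theory Relat. Fields* **132**, 579–612 (2005).
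9. Biroli, G. & Mézard, M. Kernel density estimators in large dimensions. arXiv:2408.05807 (2024).
10. Davis, R. A. & Resnick, S. I. Extremes of moving averages of random variables with finite endpoint. *Ann. Probab.* **19**, 312–328 (1991).
11. Dunker, T., Lifshits, M. A. & Linde, W. Small deviation probabilities of sums of independent random variables. *Progress in Probability* **43**, 59–74 (1998).
12. Rényi, A. & Sulanke, R. Über die konvexe Hülle von n zufällig gewählten Punkten. *Z. Wahrscheinlichkeitstheorie verw. Geb.* **2**, 75–84 (1963).
13. Chernov, A. & Zhdanov, F. Prediction with expert advice under discounted loss. *Lecture Notes in Artificial Intelligence* **6331**, 255–269 (2010).
14. Barron, A. R. The strong ergodic theorem for densities: generalized Shannon–McMillan–Breiman theorem. *Ann. Probab.* **13**, 1292–1303 (1985).
15. Pitman, J. & Yor, M. The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.* **25**, 855–900 (1997).
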